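# Truncate First, Partition Later: Sharp Noise Thresholds for Laplacian-Based Feature Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian-based feature partitioning splits the $D$ features of $N$ samples into groups that are each smooth on their own graph. Its published guarantee concerns two groups of noiseless linear features. We determine how much noise, of variance $\sigma^2$ per entry, the method tolerates. We allow a fixed number of groups of comparable size, nondegenerate random Lipschitz features, and dependent latent variables that satisfy a dimension condition. Recovery means that an arbitrarily small fraction of the features is misassigned. For Gaussian noise and $D\gg\log^3N$, the size-constrained objective with small fixed bandwidth $\epsilon$ has a sharp threshold at $\sigma^2=\epsilon\log N/\kappa$, with an explicit constant $\kappa$. Above it, the minimizer fits the noise of individual samples. Truncating the singular value decomposition first restores recovery for all $\sigma^2=o(\min(N,D))$. Over our class of models, no estimator improves this range by a power of $N$. In the original linear model with centered latent variables, truncation and rescaling reach $\sigma^2=o(\min(N,\sqrt{ND}))$, and we prove that this order is optimal.

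## 1. Introduction

High-dimensional measurements often record several processes at once, each in its own group of features. Peterfreund et al. (2025) proposed to find these groups before embedding the data. They optimize jointly over a partition of the features and one affinity graph per part, so that each feature varies little along the edges of its graph.

Their main result (their Theorems 4.3 and 4.4) concerns a regularized version of this problem. The data are noiseless Gaussian linear images of manifolds that share one common factor. They compute the limit of the objective along partitions chosen independently of the data. For two groups, they show that the minimizer of the limiting formula approaches the true partition as the bandwidth shrinks.

However, data such as gene expression counts are very noisy. For a fixed partition, standard concentration bounds make Gaussian noise harmless until $\sigma^2$ is of order $\sqrt{D/\log N}$. We show that the optimized partition fails far earlier, at order $\log N$, because the optimizer can select features according to their noise. We then show that a truncated singular value decomposition (SVD), which Peterfreund et al. use for preprocessing, removes this failure and brings the method to the statistical limit.

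The table summarizes the results for Gaussian noise under the model of Section 3. The bandwidth, or the ratio of the perplexity to $N$, is a small constant. The first two rows require $D\gg\log^3N$, and $c,\eta>0$ are arbitrary.

| Setting | Recovery | Failure |
|---|---|---|
| Raw data, regularized objective | $\sigma^2\le(1-\eta)\frac{\epsilon}{\kappa}\log N$ | $\sigma^2\ge(1+\eta)\frac{\epsilon}{\kappa}\log N$ |
| Raw data, perplexity objective | $\sigma^2\ll\log N$ | $\sigma^2\gg\log N$ |
| Truncated data, either objective | $\sigma^2\ll\min(N,D)$ | Every estimator, if $\sigma^2\ge cN$ or, in some models, $\sigma^2\ge DN^\eta$ |
| Truncated and rescaled data, centered linear model, regularized objective | $\sigma^2\ll\min(N,\sqrt{ND})$ | Every estimator, if $\sigma^2\ge c\min(N,\sqrt{ND})$ |

All recovery statements concern minimizers of the empirical objective. The first three rows allow nonlinear features and latent variables with no product structure.

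## 2. Related Work

The closest work is Peterfreund et al. (2025). The two objectives are theirs, as is the idea that mixing groups raises the intrinsic dimension and hence the cost. Lifshitz et al. (2025) also learn feature groups through Laplacian smoothness and evaluate their method empirically. Chen et al. (2026) group features by the sample clusterings they induce in sub-Gaussian mixtures, and show that the true grouping is a local optimum of their criterion. Bunea et al. (2020) give minimax results for clustering variables that are noisy copies of one scalar factor per cluster. In contrast, our groups are tied together by a nonlinear latent geometry.

Another line of work studies kernel matrices under high-dimensional noise (El Karoui, 2010; El Karoui & Wu, 2016; Landa et al., 2021), including data with several known views (Ding et al., 2026). There the features entering each kernel are given. Radovanović et al. (2010) observed that points near the center of a dataset become hubs, meaning neighbors of very many points. We show that optimizing over features creates such hubs, and we locate the noise level at which this begins.

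Finally, we use known ideas from matrix estimation. Spectral denoising of Lipschitz latent variable models follows Chatterjee (2015). The scale $\sqrt{ND}$, at which only one factor of a low-rank matrix can be estimated, appears in Cai & Zhang (2018) and Montanari & Wu (2022). Our lower bounds use Assouad's method (Tsybakov, 2009) and moment matching, as in Bandeira et al. (2020).

**Notations:** Write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. For $S\subset[D]$, put $\pi(S)=|S|/D$, $\langle u,v\rangle_S=D^{-1}\sum_{d\in S}u_dv_d$ and $\|u\|_S^2=\langle u,u\rangle_S$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We let $N,D\to\infty$, and $\sigma$ may depend on $N$. "With high probability" (whp) means with probability tending to one. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability.

## 3. Our Setting

Section 3.1 recalls the two objectives, and Section 3.2 describes the data model.

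### 3.1. The partitioning objectives

Let $Y\in\mathbb R^{N\times D}$ have rows $y_i$. A *graph* is a row-stochastic $N\times N$ matrix $W$ with zero diagonal. Define
$$\mathcal E(W,S;Y)=\frac1N\sum_{i,j}W_{ij}\|y_i-y_j\|_S^2,\qquad I(W_i)=\sum_jW_{ij}\log\big((N-1)W_{ij}\big).$$
The Gibbs variational principle gives, for $t>0$,
$$H_t(S;Y):=\min_W\Big\{\frac{\mathcal E(W,S;Y)}t+\frac1N\sum_iI(W_i)\Big\}=-\frac1N\sum_i\log\frac{\sum_{j\ne i}e^{-\|y_i-y_j\|_S^2/t}}{N-1}.\tag{1}$$
This quantity is nonnegative and nonincreasing in $t$. Fix $K\ge2$ and $b\in(0,1/K]$. A partition $(S_1,\dots,S_K)$ of $[D]$ is *admissible* if $\pi(S_k)\ge b$ for all $k$.

**Problem 3.1 (regularized).** *For $\epsilon>0$, minimize $\sum_kH_{\epsilon\pi(S_k)}(S_k;Y)$ over admissible partitions.*

**Problem 3.2 (perplexity).** *For $\rho\in(0,1)$ and $L=\log(1/\rho)$, minimize $\sum_kF_\rho(S_k;Y)$ over all partitions, where*
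$$F_\rho(S;Y)=\min\{\mathcal E(W,S;Y):\ I(W_i)\le L\text{ for all }i\}.$$

Up to normalization, Problem 3.1 is the one that Peterfreund et al. analyze (their Problem 4.1). Our size constraint replaces their requirement that every part contain a $\sqrt\epsilon$ share of every group. Problem 3.2 is the one that their algorithm targets (their Problem 3.3), with perplexity $\rho(N-1)$. By (1),
$$F_\rho(S;Y)\ge t\,\big(H_t(S;Y)-L\big)\qquad\text{for all }t>0.\tag{2}$$

### 3.2. The data model

The true partition $G=(G_1,\dots,G_K)$ is admissible. The latent samples $Z_i=(Z_i^{(1)},\dots,Z_i^{(K)})$ are i.i.d. from a fixed law, and $Z_i^{(s)}$ lies in a compact metric space $(\mathcal M_s,\mathrm{dist}_s)$. Each feature $d\in G_s$ is a random function $\phi_d:\mathcal M_s\to\mathbb R$. These functions are independent of each other and of the latent samples. We observe
$$Y=X+E,\qquad X_{id}=\phi_d(Z_i^{(s)})\quad(d\in G_s).$$
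*Gaussian noise* means $E=\sigma\Xi$, where $\Xi$ has i.i.d. $\mathcal N(0,1)$ entries independent of everything else. The rows of $X$ and $\Xi$ are $x_i$ and $\xi_i$.

We assume the following throughout, with $C_0\ge1$ and $\psi$ independent of $N$.

- **(A1)** Let $\Lambda_d$ be the larger of the supremum norm and the Lipschitz constant of $\phi_d$. Then $\mathbb E\Lambda_d^4\le C_0$.
- **(A2)** For all $d\in G_s$ and $z,z'\in\mathcal M_s$, we have $\mathbb P\big(|\phi_d(z)-\phi_d(z')|<u\,\mathrm{dist}_s(z,z')\big)\le\psi(u)$, where $\psi(u)\to0$ as $u\to0$.
- **(A3)** There are dimensions $m_A>0$ for nonempty $A\subset[K]$, with $m_s=m_{\{s\}}$, such that for $r\in(0,1]$ and $z\in\mathcal M_s$,
$$\mathbb P\big(\mathrm{dist}_s(Z_1^{(s)},z)\le r\big)\ge\frac{r^{m_s}}{C_0},\qquad\mathbb P\big(\max_{s\in A}\mathrm{dist}_s(Z_1^{(s)},Z_2^{(s)})\le r\big)\le C_0r^{m_A}.$$

For example, random Fourier features satisfy (A1) and (A2). For recovery we use one dimension condition for each problem.

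- **(C1)** $\sum_km_{A_k}>\sum_sm_s$ whenever $A_1,\dots,A_K$ are nonempty, cover $[K]$, and are not all singletons.
- **(C2)** $m^*:=\min_{s\ne s'}m_{\{s,s'\}}$ exceeds $\bar m:=\max_sm_s$.

For $K=2$, both conditions say only that $m_{\{1,2\}}>\max(m_1,m_2)$.

**The linear model.** In the model of Peterfreund et al., $Z^{(s)}=(\zeta^{(s)},\zeta^{(0)})$. The variables $\zeta^{(0)},\dots,\zeta^{(K)}$ are independent, and $\zeta^{(s)}$ has a smooth positive density on a compact manifold of dimension $n_s\ge1$. We may assume that this manifold spans its ambient space $\mathbb R^{d_s}$. The features are $\phi_d(z)=\pi(G_s)^{-1/2}\langle\gamma_d,z\rangle$, with $\gamma_d$ standard Gaussian. Then (A1)–(A3) hold with $m_A=n_0+\sum_{s\in A}n_s$, and (C1) holds for every $K$. The model is *centered* if all $\mathbb E\zeta^{(s)}=0$.

The error of a partition is
$$\mathrm{err}=\min_\tau\sum_k\pi(S_k\setminus G_{\tau(k)}),$$
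where $\tau$ ranges over permutations of $[K]$. We say that Problem 3.1 *recovers $G$* from a matrix if, for each $\delta>0$ and each sufficiently small fixed $\epsilon$, whp all minimizers have $\mathrm{err}\le\delta$. For Problem 3.2, replace $\epsilon$ by $\rho$.

## 4. Analysis

We first locate the thresholds on raw data, then treat truncated data, and finally give lower bounds for all estimators. The proofs are in Appendix A.

For $\xi\sim\mathcal N(0,1)$, choose $q$ with $\mathbb P(|\xi|\le q)=b$, and put
$$\kappa=1-\mathbb E\big[\xi^2\,\big|\,|\xi|\le q\big]\in(0,1).$$
For instance, $\kappa\approx0.857$ when $b=1/2$, and $\kappa\to1$ as $b\to0$.

**Theorem 4.1.** *Assume Gaussian noise and $D/\log^3N\to\infty$. Fix $\epsilon>0$ and $\eta\in(0,1)$, and let $\sigma_*^2=\epsilon\log N/\kappa$.*

*(a) Suppose $\sigma^2\le(1-\eta)\sigma_*^2$. Uniformly over admissible partitions, the objectives of Problem 3.1 on $Y$ and on $X$ differ by $2K\sigma^2/\epsilon+o(1)$. Under (C1), for each $\delta>0$ there is $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, then whp all minimizers have $\mathrm{err}\le\delta$.*

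*(b) Suppose $\sigma^2\ge(1+\eta)\sigma_*^2$. Then whp all minimizers have $\mathrm{err}>\delta_0$, where $\delta_0>0$ depends only on $b$ and $K$. If $K=2$, all minimizers satisfy*
$$\frac{|S_1\cap G_1|}{|G_1|}-\frac{|S_1\cap G_2|}{|G_2|}=o(1).$$

With two groups, the minimizer thus passes from nearly correct to no better than a random split. The reason is that one part can collect the $bD$ features on which a single sample has the least noise. This multiplies that sample's kernel weight by about $e^{\kappa\sigma^2/\epsilon}$, which equals $N$ at the threshold. The perplexity constraint does not prevent this.

**Theorem 4.2.** *Assume Gaussian noise and $D/\log^3N\to\infty$. If $\sigma^2=o(\log N)$ and (C2) holds, then Problem 3.2 recovers $G$ from $Y$. If $\sigma^2/\log N\to\infty$, then for every fixed $\rho$, whp all its minimizers have $\mathrm{err}>\delta_0$.*

Next, let $Y_R$ be the SVD of $Y$ truncated to rank at most $R$. The following theorem allows heteroskedastic and signal-dependent noise.

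**Theorem 4.3.** *Suppose that, given $X$, the entries of $E$ are independent and centered, with fourth moments at most $3\sigma^4$. Let $R\to\infty$ with $R\sigma^2=o(N\wedge D)$. Then Problem 3.1 under (C1), and Problem 3.2 under (C2), recover $G$ from $Y_R$. Under (C2), for each $\delta>0$ a polynomial-time algorithm attains $\mathrm{err}\le\delta$ whp.*

A suitable $R$ exists whenever $\sigma^2=o(N\wedge D)$, and no relation between $N$ and $D$ is needed. In the linear model with $N\gg D$, the method goes further.

**Theorem 4.4.** *Consider the centered linear model with Gaussian noise, and let $R=d_0+\dots+d_K$. Suppose that $\sigma^2=o(N\wedge\sqrt{ND})$ and that $\sigma^2/D$ has a limit in $[0,\infty]$. Then Problem 3.1 recovers $G$ from $Y_R/\sqrt{1+\sigma^2/D}$.*

When $\sigma^2\gg D$, the matrix $Y_R$ is dominated by noise. The proof shows that this remaining noise itself has the group structure of the signal.

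**Theorem 4.5.** *Assume Gaussian noise, and let the columns be observed in uniformly random order. Let $\mathcal R$ be the infimum of $\mathbb E\,\mathrm{err}$ over all estimators, and fix $c>0$.*

*(a) In every model, $\sigma^2\ge cN$ implies $\liminf\mathcal R>0$. If each $\phi_d$ almost surely has mean zero under the latent law, as in the centered linear model, then $\sigma^2\ge c(N\wedge\sqrt{ND})$ suffices.*

*(b) For each $\eta>0$ there is a model with $K=2$ and $4\mid D$, satisfying (A1)–(A3), (C1) and (C2), in which $\sigma^2\ge DN^\eta$ implies $\liminf\mathcal R\ge1/4$.*

Hence the noise range in Theorem 4.4 is optimal for all aspect ratios. The range in Theorem 4.3 is optimal in every model when $N=O(D)$. Otherwise it is optimal over the class up to an arbitrarily small power of $N$.

## 5. Discussion

A graph can be robust to noise for each fixed set of features and still fail once the features are optimized. For feature partitioning, the tolerated variance is logarithmic in $N$ on raw data and polynomial in $N$ and $D$ after truncation.

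Several questions remain open. We keep $\epsilon$ and $\rho$ fixed, so bounded perplexity is not covered. We do not analyze the alternating algorithm of Peterfreund et al. We also leave open the constant in Theorem 4.2 and the precise form of the factor $N^\eta$ in Theorem 4.5(b).

## A. Proofs

*Proofs overview.* Appendix A.1 proves recovery from any matrix close to $X$. Appendix A.2 controls Gaussian noise uniformly over feature sets and proves Theorems 4.1 and 4.2. Appendix A.3 proves Theorems 4.3 and 4.4, and Appendix A.4 proves Theorem 4.5.

Constants $C$ may change between lines and do not depend on $N$, $D$ or $\sigma$. By (A1) and Chebyshev's inequality, $D^{-1}\sum_d\Lambda_d^2\le B:=\sqrt{C_0}+1$ whp. We work on this event.

### A.1. Recovery from a nearby matrix

Call a matrix $\hat Y$ *close* to $X$ if $\|\hat Y-X\|_F^2=o(ND)$.

**Lemma A.1.** *Let $\hat Y$ be close to $X$. For each $\delta>0$ there is $C_\delta$ such that, for each fixed $t>0$, whp*
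$$H_t(S;\hat Y)\ge\tfrac{m_A}2\log(1/t)-C_\delta$$
*for all $S$ and nonempty $A$ with $\pi(S\cap G_s)\ge\delta$ for every $s\in A$. Only (A2) and the second inequality of (A3) are needed.*

*Proof.* By Jensen's inequality, $H_t(S;\hat Y)\ge-\log\bar k$, where $\bar k$ is the average of $e^{-\|\hat y_i-\hat y_j\|_S^2/t}$ over $i\ne j$. The map $x\mapsto e^{-x^2/t}$ is Lipschitz. Hence replacing $\hat Y$ by $X$ changes $\bar k$ by $o(1)$, uniformly in $S$.

Choose $u>0$ with $\psi(u)\le\delta/4$. Call $(i,j)$ exceptional if, for some $s$, more than $\delta D/2$ features $d\in G_s$ satisfy
$$|X_{id}-X_{jd}|<u\,\mathrm{dist}_s(Z_i^{(s)},Z_j^{(s)}).$$
Given the latent samples, Hoeffding's inequality bounds the probability of this by $Ke^{-\delta^2D/8}$. So the exceptional pairs form a fraction $o(1)$. Every other pair satisfies
$$\|x_i-x_j\|_S^2\ge\tfrac12\delta u^2r_{ij}^2,\qquad r_{ij}=\max_{s\in A}\mathrm{dist}_s(Z_i^{(s)},Z_j^{(s)}).$$
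This bound does not involve $S$. The law of large numbers for U-statistics and (A3) give
$$\bar k\le\mathbb Ee^{-\delta u^2r_{12}^2/(2t)}+o(1)\le C_0\int_0^\infty e^{-v}\Big(\frac{2tv}{\delta u^2}\Big)^{m_A/2}dv+o(1).$$
Taking logarithms finishes the proof. ∎

Given a partition of $[N]$ into cells with at least two elements, its *block graph* spreads each row uniformly over the other members of its cell. This graph is doubly stochastic, so the triangle inequality gives
$$\mathcal E(W,S;\hat Y)^{1/2}\le\mathcal E(W,S;X)^{1/2}+2\|\hat Y-X\|_F/\sqrt{ND}.\tag{3}$$

**Lemma A.2.** *For each $s$ and fixed $r\in(0,1]$, whp there is a block graph $W^{(s)}$ with $\mathcal E(W^{(s)},G_s;X)\le16Br^2$ and $I(W_i^{(s)})\le\log(2C_0r^{-m_s})$ for all $i$.*

*Proof.* Take a maximal set of centers in $\mathcal M_s$ with pairwise distances greater than $2r$. Each Voronoi cell has diameter at most $4r$ and contains a ball of radius $r$. By (A3), whp each of these finitely many cells holds more than $1+Nr^{m_s}/(2C_0)$ samples. The corresponding block graph has both properties. ∎

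**Lemma A.3.** *Let $\hat Y$ be close to $X$, and let $\delta>0$.*

*(a) Under (C1), for each small fixed $\epsilon$, whp every admissible partition with $\mathrm{err}>\delta$ costs at least $1$ more than $G$ in Problem 3.1 on $\hat Y$.*

*(b) There is $c_\delta>0$ such that the following holds whp for each small fixed $\rho$, with $t_\rho=c_\delta\rho^{2/m^*}$. Every partition with $\mathrm{err}>\delta$ has a part $S$ with $H_{t_\rho}(S;\hat Y)\ge L+1$. Moreover, there are block graphs feasible for Problem 3.2 with $\sum_s\mathcal E(W^{(s)},G_s;\hat Y)\le C\rho^{2/\bar m}$.*

*In particular, Problem 3.1 under (C1), and Problem 3.2 under (C2), recover $G$ from $\hat Y$.*

*Proof.* Put $\delta'=\min(\delta/K^2,b/K)$ and $A_k=\{s:\pi(S_k\cap G_s)\ge\delta'\}$. These sets cover $[K]$. If none has two elements, they are distinct singletons and $\mathrm{err}\le K^2\delta'\le\delta$. So $\mathrm{err}>\delta$ forces some $|A_k|\ge2$.

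(a) For an admissible partition, each $A_k$ is nonempty. Since $H_{\epsilon\pi(S_k)}\ge H_\epsilon$, Lemma A.1 bounds its cost below by $\frac12\sum_km_{A_k}\log(1/\epsilon)-KC_{\delta'}$. Lemma A.2 with $r=\sqrt t$, together with (1) and (3), gives whp
$$H_t(G_s;\hat Y)\le\tfrac{m_s}2\log(1/t)+C.\tag{4}$$
Taking $t=b\epsilon$, we see that $G$ costs at most $\frac12\sum_sm_s\log(1/\epsilon)+C$. By (C1), the difference exceeds $1$ for small $\epsilon$.

(b) Apply Lemma A.1 to a two-element subset of some $A_k$. Choose $c_\delta\le1$ so that $\frac{m^*}2\log(1/c_\delta)\ge C_{\delta'}+1$. This proves the first claim. For the second, use (3) and Lemma A.2 with $r=(2C_0\rho)^{1/m_s}$.

Finally, by (2), a partition with $\mathrm{err}>\delta$ costs at least $t_\rho$ in Problem 3.2. Under (C2), $\rho^{2/\bar m}/t_\rho\to0$ as $\rho\to0$. ∎

### A.2. Proofs for raw data

Here the noise is Gaussian and $\theta:=\sqrt{\log N/D}=o(1/\log N)$. For $S\subset[D]$, define
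$$a_j=\|\xi_j\|_S^2-\pi(S),\qquad u_j=\max_l|\langle x_l,\xi_j\rangle_S|,\qquad v_j=\max_{l\ne j}|\langle\xi_l,\xi_j\rangle_S|.$$
We write $a_j(S)$ when the set matters. Put $g(S)=\max_j(-a_j(S))$, so that $g(S)\le1$. Let $S^\circ$ consist of the $\lceil bD\rceil$ features with the smallest $|\xi_{1d}|$. Bernstein's inequality gives $\max_j|a_j([D])|=o(1)$.

**Lemma A.4.** *Whp, the following hold for all $S\subset[D]$ simultaneously.*

*(i) For every nonempty $J\subset[N]$,*
$$\frac1{|J|}\sum_{j\in J}(|a_j|+u_j)\le C(|J|^{-1/2}+\theta),\qquad\frac1N\sum_{j=1}^Nv_j\le C(N^{-1/2}+\theta).$$

*(ii) If $\pi(S)\ge b$, then $g(S)\le(\kappa+o(1))\pi(S)$. Also, $a_1(S^\circ)=-b\kappa+o(1)$.*

*(iii) If $\pi(S\triangle G_s)\le\delta_0$ for some $s$, then $g(S)\le g_0:=b\kappa/(4K)$. Here $\delta_0>0$ depends only on $b$ and $K$.*

*Proof.* (i) Fix $S$ and $J$, with $|J|=h$. For each $j\in J$, fix a sign and a vector $f_j$ among $x_1,\dots,x_N$ and the $\xi_l$ with $l\notin J$. Whp, all these vectors have $\|\cdot\|_{[D]}^2\le B$.

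Given $X$ and the rows $\xi_l$ with $l\notin J$, the sum $\sum_{j\in J}\pm\langle f_j,\xi_j\rangle_S$ is a centered Gaussian. When the norm bounds hold, its variance is at most $hB/D$. It then exceeds $\sqrt{2hBz/D}$ with probability at most $e^{-z}$. By Bernstein's inequality, $\sum_{j\in J}\pm a_j$ exceeds $C(\sqrt{hz/D}+z/D)$ with probability at most $e^{-z}$.

For each $h$ there are at most $2^D(4N^2)^h$ choices. Take $z=D+h\log(8N^2)$ and a union bound over all choices and all $h$. The failure probability is at most $2(2/e)^D$. After division by $h$, both bounds are at most $C(h^{-1/2}+\theta)$. This proves the first claim.

For the second, let $l(j)$ attain $v_j$. Toss a fair coin for each index, and let $J$ contain those $j$ that show heads while $l(j)$ shows tails. For some outcome, $\sum_{j\in J}v_j\ge\frac14\sum_jv_j$. Since $l(j)\notin J$ for $j\in J$, the preceding bound gives $\sum_{j\in J}v_j\le C(\sqrt N+N\theta)$.

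(ii) We have
$$\|\xi_j\|_S^2\ge q^2\pi(S)-\frac1D\sum_{d=1}^D(q^2-\xi_{jd}^2)_+.$$
By Hoeffding's inequality, the last average is $b(q^2-1+\kappa)+o(1)$, uniformly in $j$. As $b\le\pi(S)$, this gives $\|\xi_j\|_S^2\ge(1-\kappa)\pi(S)-o(1)$. The claim for $S^\circ$ follows from the law of large numbers.

(iii) Choose $M\ge1$ with $\mathbb E(\xi^2-M)_+\le g_0/3$, and put $\delta_0=g_0/(3M)$. By Hoeffding's inequality, uniformly in $j$,
$$-a_j(S)\le\frac1D\sum_{d\in G_s}\big(1-(\xi_{jd}^2\wedge M)\big)+M\delta_0\le\tfrac23g_0+o(1).\qquad∎$$

Expanding the square gives, for $i\ne j$,
$$\|y_i-y_j\|_S^2=\|x_i-x_j\|_S^2+2\sigma^2\pi(S)+\sigma^2a_j+e_{ij},\qquad|e_{ij}|\le4\sigma u_j+\Delta_i,\tag{5}$$
where $\Delta_i=\sigma^2|a_i|+2\sigma^2v_i+4\sigma u_i$. By Lemma A.4(i), $N^{-1}\sum_i\Delta_i=o((\sigma+\sigma^2)/\log N)$, uniformly in $S$. By the same lemma, every doubly stochastic graph satisfies
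$$\mathcal E(W,S;Y)=\mathcal E(W,S;X)+2\sigma^2\pi(S)+o\big((\sigma+\sigma^2)/\log N\big).\tag{6}$$

**Lemma A.5.** *Fix $t_0,M,\eta>0$ and write $\lambda=\sigma^2/t$. The following hold uniformly in $S\subset[D]$ and $t\ge t_0$.*

*(a) If $\lambda\le M\log N$ and $\lambda g(S)\le(1-\eta)\log N$, then $H_t(S;Y)=H_t(S;X)+2\lambda\pi(S)+o(1)$.*

*(b) If $\lambda\ge\log N$, then $H_t(S;Y)=2\lambda\pi(S)-(\lambda g(S)-\log N)_++o(\lambda)$.*

*Proof.* Put $\mu=(1+\lambda)/\log N$, and note that $\sigma/t\le\sqrt{\lambda/t_0}$. The clean kernel $k_{ij}=e^{-\|x_i-x_j\|_S^2/t}$ lies in $[e^{-4B/t_0},1]$. By (5),
$$H_t(S;Y)=2\lambda\pi(S)-\frac1N\sum_i\log T_i+o(\mu),\qquad T_i=\frac1{N-1}\sum_{j\ne i}k_{ij}\,e^{-\lambda a_j+e'_{ij}},$$
for some $e'_{ij}$ with $|e'_{ij}|\le4\sigma u_j/t$. Lemma A.4(i) with $|J|=1$ gives $e'_{ij}=O(\sqrt\lambda)$.

Let $J$ contain the $h=\lceil\log^3N\rceil$ indices with the largest $|a_j|+u_j$. By Lemma A.4(i), every $j\notin J$ has $|a_j|+u_j=o(1/\log N)$. For these $j$, the factor multiplying $k_{ij}$ is $e^{o(\mu)}$. The indices in $J$ contribute at most
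$$\frac h{N-1}\exp\big(\lambda g(S)+O(\sqrt\lambda)\big)\tag{7}$$
to $T_i$.

In case (a), $\mu=O(1)$ and (7) is at most $N^{-\eta+o(1)}$. Thus $T_i$ differs by $o(1)$ from the clean row average, which is bounded away from zero.

In case (b), the same bounds give
$$-o(\lambda)\le\log T_i\le(\lambda g(S)-\log N)_++o(\lambda).$$
Let $j^*$ attain $g(S)$. For $i\ne j^*$, the term $j^*$ alone gives $\log T_i\ge\lambda g(S)-\log N-o(\lambda)$. The remaining row affects the average by $O(\lambda/N)$. ∎

*Proof of Theorem 4.1.* Write $\bar g(S)=g(S)/\pi(S)$. We apply Lemma A.5 with $t=\epsilon\pi(S)\ge b\epsilon$, so that $\lambda g(S)=\sigma^2\bar g(S)/\epsilon$.

(a) By Lemma A.4(ii), whp $\lambda g(S)\le(1-\eta/2)\log N$ for all $S$ with $\pi(S)\ge b$. Also $\lambda\le\log N/(b\kappa)$. Lemma A.5(a) gives the first claim. Lemma A.3(a), applied to $X$, then gives the second.

(b) Put $\ell=\epsilon\log N/\sigma^2\le\kappa/(1+\eta)$. By Lemma A.5(b), the objective equals
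$$\frac{\sigma^2}\epsilon\big(2K-\Psi+o(1)\big),\qquad\Psi(S_1,\dots,S_K)=\sum_k(\bar g(S_k)-\ell)_+.$$
So every minimizer maximizes $\Psi$ up to $o(1)$. Since $G$ is admissible, $K\lceil bD\rceil\le D$, and some admissible partition has $S^\circ$ as a part. Hence a minimizer has $\Psi\ge\kappa-\ell-o(1)$. After relabeling,
$$\bar g(S_1)-\ell\ge(\kappa-\ell)/K-o(1)>0.$$
Thus $g(S_1)\ge b\kappa/K-o(1)>g_0$. If $\mathrm{err}\le\delta_0$, then $\pi(S_1\triangle G_s)\le\delta_0$ for some $s$, contradicting Lemma A.4(iii).

Now let $K=2$, and let $j_1$ attain $g(S_1)$. If $\bar g(S_2)>\ell$, set $\chi=1$ and let $j_2$ attain $g(S_2)$. Then $j_2\ne j_1$, because $a_{j_1}(S_1)+a_{j_1}(S_2)=o(1)$ forces $a_{j_1}(S_2)>0$. Otherwise, set $\chi=0$ and take any $j_2\ne j_1$. Define the scores
$$w_d=\frac{\xi_{j_1d}^2}{\pi(S_1)}-\chi\,\frac{\xi_{j_2d}^2}{\pi(S_2)}.$$
For every $T$ with $|T|=|S_1|$, we have $\Psi(T,T^c)\ge c'-D^{-1}\sum_{d\in T}w_d$. Here $c'$ does not depend on $T$, and equality holds at $T=S_1$. Let $T$ hold the $|S_1|$ smallest scores, and let $w^*$ be the largest of these. Since $S_1$ nearly maximizes $\Psi$,
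$$\frac1D\sum_{d\in S_1\triangle T}|w_d-w^*|=\frac1D\Big(\sum_{d\in S_1}w_d-\sum_{d\in T}w_d\Big)=o(1).\tag{8}$$

For $n$ i.i.d. points in the plane, the Vapnik–Chervonenkis inequality says that the empirical and true masses of all half-planes agree within $x$, except with probability $8(n+1)^3e^{-nx^2/32}$. Apply this to $(\xi_{jd}^2,\xi_{j'd}^2)_{d\in G_s}$, with a union bound over $s$ and $j\ne j'$. In each group, the empirical distribution function of the scores is then uniformly within $o(1)$ of one common distribution function.

That distribution gives mass at most $C\sqrt x$ to any interval of length $2x$, as the $\chi_1^2$ law does. By (8), for every fixed $x>0$,
$$\pi(S_1\triangle T)\le C\sqrt x+o(1)+o(1)/x.$$
So $S_1$ differs from $\{d:w_d\le w^*\}$ in $o(D)$ features. The latter set takes the same share of both groups, up to $o(1)$. ∎

*Proof of Theorem 4.2.* First let $\sigma^2=o(\log N)$. For each fixed $t$, (2) and Lemma A.5(a) give, uniformly in $S$,
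$$F_\rho(S;Y)\ge2\sigma^2\pi(S)+t\big(H_t(S;X)-L\big)-o(1).$$
Consider a partition with $\mathrm{err}>\delta$. Use $t=t_\rho$ for the part supplied by Lemma A.3(b), and $t=t_\rho/(2KL)$ for the other parts. Its total cost is at least $2\sigma^2+t_\rho/2-o(1)$. By (6), $G$ costs at most $2\sigma^2+C\rho^{2/\bar m}+o(1)$. Under (C2), this is smaller when $\rho$ is small.

Now let $\varsigma=\sigma^2/\log N\to\infty$. Let $U$ be the uniform graph. Let $W^\star$ send every row $i\ne1$ to sample $1$, with a uniform first row. By (5) and Lemma A.4,
$$\mathcal E(W^\star,S^\circ;Y)=2\sigma^2\pi(S^\circ)-b\kappa\sigma^2+o(\sigma^2).$$
By convexity of $I$, the graph $(1-w)U+wW^\star$ is feasible for $w=L/\log N$. Use it on $S^\circ$, and use $U$ on the other parts. By (6), the optimal cost is at most $2\sigma^2-(b\kappa L-o(1))\varsigma$.

If $\mathrm{err}\le\delta_0$, every part has $g(S_k)\le g_0$. Take $t=2g_0\varsigma$. Then $\lambda=\log N/(2g_0)$ and $\lambda g(S_k)\le\frac12\log N$. By (2) and Lemma A.5(a), the cost is at least
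$$2\sigma^2-Kt(L+o(1))=2\sigma^2-\big(b\kappa L/2+o(1)\big)\varsigma.$$
Such a partition is therefore not optimal. ∎

### A.3. Proofs for truncated data

*Proof of Theorem 4.3.* For independent centered entries with fourth moments at most $3\sigma^4$, the theorem of Latała (2005) gives $\mathbb E\|E\|\le C\sigma(\sqrt N+\sqrt D)$. We apply it conditionally on $X$.

Let $X'$ have rank at most $R$. Expanding $\|Y-Y_R\|_F^2\le\|Y-X'\|_F^2$ yields
$$\|Y_R-X\|_F^2-\|X'-X\|_F^2\le2\langle E,Y_R-X'\rangle\le2\sqrt{2R}\,\|E\|\,\|Y_R-X'\|_F.$$
By the triangle inequality,
$$\|Y_R-X\|_F\le\|X'-X\|_F+2\sqrt{2R}\,\|E\|=\|X'-X\|_F+o(\sqrt{ND}).$$
Fix $r$, and obtain $X'$ by moving each $Z_i^{(s)}$ to its center from Lemma A.2. Its rank is bounded independently of $N$, and $\|X'-X\|_F^2\le4Br^2ND$. Since $R\to\infty$ and $r$ is arbitrary, $Y_R$ is close to $X$. Lemma A.3 gives both recovery claims.

For the algorithm, cluster the columns of $Y_R$ into $\lceil\log D\rceil$ clusters. A constant-factor approximation to the k-means optimum can be found in polynomial time (Ahmadian et al., 2020). At most $KD^{\log K}$ partitions keep the clusters intact. Evaluate the objective of Problem 3.2 on each to accuracy $1/N$, which is a convex problem, and return the best.

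The k-means cost is $o(ND)$. Indeed, by the Arzelà–Ascoli theorem, the features with $\Lambda_d\le M$ have finite nets of any radius in the supremum norm. Sending the other columns of $X$ to the center $0$ costs at most $C_0ND/M^2$ in expectation. Finally, $Y_R$ is close to $X$.

Take the block graphs of Lemma A.3(b), and put
$$Q_s(f)=\Big(\frac1N\sum_{i,j}W_{ij}^{(s)}(f_i-f_j)^2\Big)^{1/2}.$$
This is a seminorm bounded by $2|f|/\sqrt N$. Give a cluster with center $\bar f$ the label $s'$ that minimizes $Q_{s'}(\bar f)$. If a column $f$ of this cluster belongs to $G_s$, then $Q_{s'}(f)\le Q_s(f)+4|f-\bar f|/\sqrt N$. Squaring and summing shows that some candidate costs at most $2C\rho^{2/\bar m}+o(1)$. For small $\rho$ this is below $t_\rho/2$, so the output has $\mathrm{err}\le\delta$. ∎

*Proof of Theorem 4.4.* Write $x_i=\Gamma\zeta_i$, where $\zeta_i\in\mathbb R^R$ stacks the latent blocks and $\Gamma\in\mathbb R^{D\times R}$. By the law of large numbers, $\Gamma^T\Gamma/D\to\Sigma$. This matrix is diagonal, with entries $K$ on the shared block and $1$ elsewhere. The covariance of $\zeta_i$ is nonsingular, so the $R$ nonzero singular values of $X$ are of order $\sqrt{ND}$.

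Let $\Pi$ project onto the range of $\Gamma$, and let $\hat\Pi$ project onto the top $R$ right singular vectors of $Y$. Standard Gaussian bounds (Vershynin, 2018, Chapter 4) give
$$\|X^T\Xi\|=O(\sqrt N\,D),\qquad\|\Xi^T\Xi-N\,\mathrm{Id}\|=O(\sqrt{ND}+D).$$
Hence $\|Y^TY-N\sigma^2\mathrm{Id}-X^TX\|=o(ND)$. The Davis–Kahan theorem bounds $\|\hat\Pi-\Pi\|$ by a constant times this norm divided by the eigengap of $X^TX$. Thus $\|\hat\Pi-\Pi\|=o(1)$.

Put $\varrho=\sqrt{1+\sigma^2/D}$. Since $Y_R=Y\hat\Pi$, $\|Y\|=O(\varrho\sqrt{ND})$ and $R$ is fixed, $Y_R/\varrho$ is close to $Y\Pi/\varrho$. The $i$th row of $Y\Pi$ is
$$\Gamma\big(\zeta_i+\sigma(\Gamma^T\Gamma)^{-1/2}\nu_i\big),\qquad\nu_i=(\Gamma^T\Gamma)^{-1/2}\Gamma^T\xi_i.$$
The $\nu_i$ are i.i.d. standard Gaussian and independent of $\Gamma$ and the $\zeta_i$. Let $\vartheta=\lim\sigma^2/(D+\sigma^2)$. Then $Y_R/\varrho$ is close to the matrix $X'$ with rows $\Gamma\zeta_i'$, where
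$$\zeta_i'=\sqrt{1-\vartheta}\,\zeta_i+\sqrt\vartheta\,\Sigma^{-1/2}\nu_i.$$
If $\vartheta=0$, then $X'=X$ and Lemma A.3 applies.

If $\vartheta>0$, then $X'$ is a noiseless linear model with the same groups. Its latent blocks are independent, with bounded positive densities and Gaussian tails. Lemma A.1 applies with $m_A=d_0+\sum_{s\in A}d_s$, and these dimensions satisfy (C1).

It remains to replace (4), because the latent spaces are no longer compact. For small $r$, cover $[-\log(1/r),\log(1/r)]^{m_s}$ by disjoint cubes of side $r$, and let the rest of the space be one more cell. There are $n\le(C\log(1/r)/r)^{m_s}$ cells, and whp each holds at least two samples. By Jensen's inequality, their block graph has $N^{-1}\sum_iI(W_i)\le\log(2n)$.

The cubes contribute at most $Cr^2$ to $\mathcal E(W,G_s;X')$. The last cell contributes at most
$$C\,\mathbb E\big[|\zeta'|^2;\ |\zeta'|\ge\log(1/r)\big]+o(1)\le Cr^2.$$
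With $r=\sqrt t$, this proves (4) with $C$ replaced by $O(\log\log(1/t))$. That term is $o(\log(1/t))$ as $t\to0$, so the proof of Lemma A.3(a) applies unchanged. ∎

### A.4. Proofs of the lower bounds

**Lemma A.6.** *Let $v,v'$ be random vectors with $|v|^2,|v'|^2\le\beta$. Let $P,P'$ be their laws after adding an independent standard Gaussian vector, and put*
$$V=\sum_{l\ge1}\frac1{l!}\big|\mathbb Ev^{\otimes l}-\mathbb Ev'^{\otimes l}\big|^2.$$
*Then $\mathrm{TV}(P,P')\le\frac12\sqrt V$. If $\mathbb Ev'=0$, then also $\mathrm{KL}(P\|P')\le e^{\beta/2}V$.*

*Proof.* The density of $P$ relative to the standard Gaussian is $f(x)=\mathbb Ee^{\langle v,x\rangle-|v|^2/2}$, and $f'$ is defined likewise. In the Gaussian $L^2$ space, the exponentials for two fixed vectors $v,w$ have inner product $e^{\langle v,w\rangle}$. Expanding this in a power series gives $\|f-f'\|_{L^2}^2=V$. The first claim follows from the Cauchy–Schwarz inequality. If $\mathbb Ev'=0$, Jensen's inequality gives $f'\ge e^{-\beta/2}$. Hence $\mathrm{KL}\le\chi^2\le e^{\beta/2}V$. ∎

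*Proof of Theorem 4.5.* (a) Form $\lfloor bD/4\rfloor$ disjoint pairs, each with one feature from $G_1$ and one from $G_2$. Reveal all feature functions and the column order, except for the order within each pair. The hidden orders are independent fair bits $\omega$. Let $G^\omega$ be the resulting partition of the observed columns.

Given an estimate, let $\tau$ be its best matching to $G^0$. Let $e(\omega)$ be its error against $G^\omega$ under this matching. We claim that $\mathrm{err}\ge\frac b2e(\omega)$. This is clear if $\mathrm{err}\ge b/2$. Otherwise, the best matching to $G^\omega$ has error below $b$ against $G^0$. Two distinct matchings to $G^0$ have errors summing to at least $2b$. So this matching is $\tau$, and $\mathrm{err}=e(\omega)$.

At least half of the pairs $(d,d')$ satisfy $\Lambda_d+\Lambda_{d'}\le C$. Fix such a pair and all other bits, and compare the two values of its bit. Conditioning on the latent samples and using convexity shows that the two laws of $Y$ satisfy $\mathrm{KL}\le CN/\sigma^2$. This is bounded if $\sigma^2\ge cN$.

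In the remaining case, the features are centered, $N>D$, and $\sigma^2\ge c\sqrt{ND}\ge cD$. Let $v,v'$ be one clean row divided by $\sigma$ under the two orders, built from the same latent sample. Both are centered, $|v-v'|^2\le C/\sigma^2$, and we may take $\beta=BD/\sigma^2\le B/c$. Since $|v^{\otimes l}-v'^{\otimes l}|\le l\beta^{(l-1)/2}|v-v'|$,
$$V\le\frac C{\sigma^2}\sum_{l\ge2}\frac{l^2\beta^{l-1}}{l!}\le\frac{CD}{\sigma^4}.$$
The rows are i.i.d. given the features and their order. Lemma A.6 therefore gives $\mathrm{KL}\le CND/\sigma^4$, which is again bounded.

Under $\tau$, a pair is labeled correctly for at most one value of its bit. By the Bretagnolle–Huber inequality (Tsybakov, 2009), any test between two equally likely laws errs with probability at least $\frac14e^{-\mathrm{KL}}$. Summing over the pairs bounds $\mathbb Ee(\omega)$ below by a positive constant.

(b) Let $n=\lceil2/\eta\rceil$ and $M=2n+1$. The symmetric matrix
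$$Q=\begin{pmatrix}1&M\\M&M^2+1\end{pmatrix}$$
has determinant one, so it acts as a bi-Lipschitz automorphism of the torus $\mathbb T^2$. Let $\iota(z)=(\cos z_1,\sin z_1,\cos z_2,\sin z_2)$, and let $Z^{(1)},Z^{(2)}$ be independent and uniform on $\mathbb T^2$.

Split the features into four equal blocks. Feature $d$ is $\langle\gamma_d,\iota(\cdot)\rangle$, with $\gamma_d$ standard Gaussian in $\mathbb R^4$. In the four blocks it is evaluated at
$$Z^{(1)},\qquad QZ^{(1)},\qquad Z^{(2)},\qquad QZ^{(2)},$$
respectively. All assumptions hold, with $m_1=m_2=2$ and $m_{\{1,2\}}=4$.

Suppose that $k,k'\in\mathbb Z^2$ have entries of absolute value at most $n$, and that $k+Qk'=0$. Writing $p=k_1'+Mk_2'$, we have $Qk'=(p,Mp+k_2')$. Thus $|Mp|\le2n$, so $p=0$. It follows that $k'=0$ and $k=0$. Expanding monomials in characters now shows that the four embedded points have the same joint moments up to order $n$ as four independent uniform points.

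Reveal the column order up to an exchange of the second and third blocks, and reveal the vector $\gamma_d$ attached to each observed column. Two equally likely hypotheses remain. Under them, the clean rows have the same moments up to order $n$. Lemma A.6 applies with $\beta=BD/\sigma^2\le BN^{-\eta}$ and gives $V\le4\sum_{l>n}\beta^l/l!$. The total variation distance between the two laws of $Y$ is therefore $O(N^{1-\eta(n+1)/2})=o(1)$.

The two true partitions disagree on half of the features under either matching. So the errors of any estimate against them sum to at least $1/2$, and $\mathcal R\ge1/4-o(1)$. ∎
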